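# Mutual Information Scaling Beyond the Context Window of Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model that reads only the last $n$ symbols generates text whose mutual information eventually decays exponentially, even if the training data follow a power law $\tau^{-\gamma}$. We ask how much of the power law survives beyond the window when training is perfect. We answer this exactly for symbolic sequences obtained by quantizing ferromagnetic Gaussian processes, for every $0<\gamma<2$. As $n\to\infty$, the ratio of generated to true mutual information converges to an explicit function of $\tau/n$. This function depends on $\gamma$ alone, and not on the alphabet, the quantizer or the short-range statistics. It has a cusp of exponent $1-\gamma/2$ at the edge of the window. The correlation length is asymptotically $n/(2p_*)$, where $p_*$ is the real zero of a confluent hypergeometric function. For $\gamma=0.4$ this is $1.12\,n$.

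## 1 Introduction

Generative sequence models produce a text one symbol at a time from a learned conditional distribution. In $n$-gram models, and in Transformers [1] whose input is truncated to a context window, this distribution has the form

$$
p(x_t\mid x_1,\ldots,x_{t-1})=p(x_t\mid x_{t-n},\ldots,x_{t-1}). \tag{1}
$$

The generated text is then a Markov chain, and its mutual information decays exponentially with distance [2]. In many natural sequences it decays as a power.

Shen [3] used this contrast to compare architectures. That work builds a binary dataset with power-law mutual information from the signs of a Gaussian process, and measures how the correlation length of trained networks grows with width and depth. It finds that Transformers follow the power law inside their window, and remarks that exponential decay must take over far outside it.

This leaves open the dependence on a third size parameter, the window itself. If the power law is learned perfectly up to distance $n$, what does the model generate at distance $2n$, and what is its correlation length? The form (1) gives little guidance, since a chain of order $n$ can have a correlation length exponential in $n$.

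In this paper, we solve the problem for quantized Gaussian sources whose couplings are ferromagnetic. The optimal predictor for these sources is nonlinear, and we have no closed form for it. We show that the text it generates nevertheless obeys an explicit and universal scaling law.

## 2 Related Work

**Finite-Window Models** Exponential decay for Markov and hidden Markov models is proved in Ref. [2]. Ref. [4] bounds the mixing of a language model through its smallest $n$-step transition probability, which gives a time scale exponential in $n$. Ref. [5] bounds the $\bar d$-distance between a process and its Markov approximations. Recent work studies long generation with an unbounded context [6], and relates the training loss to two-point correlations of the data [7].

**Linear Prediction of Long Memory** The closest results concern Gaussian data. Hosking [8] found the finite predictor of fractional noise, and Refs. [9,10] study the asymptotics of finite predictors and their errors. Confluent hypergeometric functions are known to describe orthogonal polynomials near a power singularity of the weight [11]. Section 4.1 is a short calculation from this material. The main contribution here is the passage to symbolic sequences and nonlinear predictors.

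**Correlation Inequalities** We use the association theorems of Karlin and Rinott [12] and Pitt [13]. Our comparison lemma is similar in spirit to the censoring inequality [14], and Ref. [15] has a related monotonicity for coarse-grained linear diffusions. We also borrow Simon's argument for exponential decay [16] and Taqqu's reduction principle [17].

We are not aware of earlier work that determines the scaling function, or the order of growth of the correlation length, for these symbolic sources.

## 3 Mutual Information

Fix $0<\gamma<2$, and put $a=\gamma/2$ and $d=(1-a)/2$. Let $G_t$ be a centered stationary Gaussian process whose covariance $r$ satisfies two conditions.

- **(H1)** $r(0)=1$, $r$ is nonincreasing and convex on $k\ge0$, and $r(k)\sim c_0k^{-a}$ with $c_0>0$.
- **(H2)** Every finite covariance matrix of $G$ is invertible, and its inverse has nonpositive off-diagonal entries.

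Condition (H2) says that the couplings of the Gaussian Hamiltonian are ferromagnetic. A *source* is a process $x_t=q(G_t)$, where $q$ is a nondecreasing, nonconstant step function with finitely many values. We also allow the *Gaussian source* $x_t=G_t$. In all cases the mutual information $I(\tau)=I(x_0;x_\tau)$ is asymptotic to a constant times $\tau^{-\gamma}$.

Appendix B verifies both conditions for fractional noise and for $r(k)=(1+|k|/k_0)^{-a}$. The choice $q=\operatorname{sgn}$, $a=0.2$, $k_0\approx0.171$ gives $I(\tau)\sim0.1\,\tau^{-0.4}$. This is the binary dataset of Ref. [3] with each nonzero lag in the covariance shifted by $k_0$. We have not checked (H2) for the unshifted covariance.

Among all models of the form (1), the cross-entropy is minimized by the true conditional distribution given $n$ symbols. We call this model *perfectly trained*. Its stationary output agrees with the source on blocks of $n+1$ symbols. Let $I_n(\tau)$ be the mutual information of this output, and define its correlation length by

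$$
\frac1{\xi_n}=-\limsup_{\tau\to\infty}\frac{\ln I_n(\tau)}{\tau}.
$$

## 4 Finite-Window Models

### 4.1 Linear Models of Gaussian Processes

For a Gaussian source, the perfectly trained model is the Yule–Walker autoregression. Write $r_n$ for its covariance. Its spectral density is $S_n(\theta)=v_n|A_n(e^{i\theta})|^{-2}$, where $v_n$ is the prediction variance and $A_n$ the prediction-error polynomial.

Consider fractional noise, whose spectral density is $v_\infty|1-e^{i\theta}|^{-2d}$. It has $r(k)\sim v_\infty k^{-a}/c_d$ with $c_d=2\Gamma(2d)\cos\pi d$, and $v_n\to v_\infty$. Hosking's formula [8], followed by the Chu–Vandermonde identity, gives

$$
A_n(z)=\sum_{k=0}^n\binom nk\frac{(-d)_k(1-d)_{n-k}}{(1-d)_n}z^k
=\frac{(a)_n}{(1-d)_n}\sum_{j=0}^n\binom nj\frac{(-d)_j}{(a)_j}(z-1)^j ,
$$

where $(c)_k$ is the rising factorial. At $z=e^{p/n}$, the last sum converges locally uniformly to Kummer's function

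$$
M(p)={}_1F_1(-d;a;p)=1-\frac{\Gamma(a)}{|\Gamma(-d)|\,\Gamma(1-d)}\int_0^1\frac{e^{pv}-1}{v^{1+d}(1-v)^{d}}\,dv .
$$

The integral form follows term by term from the beta integral. It shows that $M$ is strictly decreasing on $\mathbb R$, with a unique real zero $p_*>0$, and that $\operatorname{Re}M(p)\ge M(\operatorname{Re}p)$. Hence, locally uniformly in real $\omega$,

$$
\frac{S_n(\omega/n)}{n\,r(n)}\to\frac{\kappa}{|M(i\omega)|^2},\qquad \kappa=\frac{\Gamma(d)\Gamma(a)}{\Gamma(1-d)}. \tag{2}
$$

### 4.2 Symbolic Sequences

The function $M$, found from one linear model, turns out to govern every source.

**Theorem.** *For each $0<\gamma<2$ there is a function $\Phi:(0,\infty)\to(0,1]$ such that every source with exponent $\gamma$ has the following properties.*

*(i) If $n\to\infty$ and $\tau/n\to s>0$, then*
$$
I_n(\tau)/I(\tau)\to\Phi(s)^2 .
$$

*(ii) $\Phi$ is continuous, nonincreasing and equal to $1$ on $(0,1]$. It is determined by*
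$$
\int_{-\infty}^{\infty}e^{i\omega s}\,|s|^{-a}\,\Phi(|s|)\,ds=\frac{\kappa}{|M(i\omega)|^2}. \tag{3}
$$
*As $\epsilon\downarrow0$,*
$$
\Phi(1+\epsilon)=1-\sin(\pi\gamma/4)\,\epsilon^{1-\gamma/2}+O(\epsilon). \tag{4}
$$

*(iii) The correlation length satisfies $\xi_n/n\to1/(2p_*)$.*

*(iv) For a binary source, $I_n(\tau)\le I_{n+1}(\tau)\le I(\tau)$ for all $n,\tau\ge1$.*

The power series of $M$ gives these values.

| $\gamma$ | $p_*$ | $\lim\xi_n/n$ |
|---|---|---|
| 0.3 | 0.324 | 1.54 |
| 0.4 | 0.445 | 1.12 |
| 1.0 | 1.351 | 0.37 |

We outline the argument here and give the full proof in Appendix A. A covariance of the generated text can be written as a product of conditional expectations under the source, one for each position of the window. By (H2), this product increases when any window is enlarged. We can therefore compare the sliding window with a window that moves in a fixed number of large jumps. The jumping window needs only block averages, for which quantization is asymptotically harmless. Its limit is thus the same for all sources, and fractional noise identifies the answer.

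Part (iii) needs more, because it takes $\tau\to\infty$ before $n\to\infty$. We control all distances from one finite multiple of $n$, using a submultiplicative bound and a supermultiplicative bound.

## 5 Discussion

In the language of statistical mechanics, the theorem is a finite-size scaling law, with the context window playing the role of the system size. The sources with a given $\gamma$ form one universality class.

The decay beyond the window is not a smooth continuation of the power law. By Equation (4), the limiting curve leaves the power law with infinite slope. Matching an exponential to the slope of $\tau^{-\gamma}$ at $\tau=n$ would also give the wrong constant: it predicts $\xi_n=n/\gamma$, whereas $1/(2p_*)\sim1/(2\gamma)$ as $\gamma\to0$.

Part (i) tolerates a small training error. Suppose a window-$n$ model of a symbolic source has loss $\Delta_n$ above the optimum, and prompt it with $n$ symbols from the source. Over $\tau$ steps, the relative entropy of the perfect model with respect to this one is at most $\tau\Delta_n$. If $\Delta_n=o(n^{-1-\gamma})$, Pinsker's inequality shows that the joint law of $(x_0,x_\tau)$ changes by $o(n^{-a})$ for $\tau=O(n)$. So (i) holds for this model too, whatever its architecture. We make no such claim for (iii).

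The proof relies on the Gaussian latent process and on (H2). It does not show that natural language belongs to this universality class, or that gradient descent reaches the required accuracy.

## 6 Conclusion

On a ferromagnetic quantized Gaussian source, a perfectly trained model carries power-law mutual information a distance proportional to its window. The proportionality constant and the whole crossover curve are explicit functions of the exponent of the data.

## References

[1] A. Vaswani et al., "Attention is all you need," NeurIPS, 2017.

[2] H. W. Lin and M. Tegmark, "Critical behavior in physics and probabilistic formal languages," *Entropy* 19, 299, 2017.

[3] H. Shen, "Mutual information scaling and expressive power of sequence models," arXiv:1905.04271.

[4] O. Zekri et al., "Large language models as Markov chains," arXiv:2410.02724.

[5] S. Gallo, M. Lerasle and D. Y. Takahashi, "Markov approximations of chains of infinite order in the $\bar d$-metric," arXiv:1107.4353.

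[6] K. Blumer et al., "Asymptotic behavior of Transformers," arXiv:2610.19358.

[7] F. Cagnetta, A. Raventós, S. Ganguli and M. Wyart, "Deriving neural scaling laws from the statistics of natural language," arXiv:2602.07488.

[8] J. R. M. Hosking, "Fractional differencing," *Biometrika* 68, 165–176, 1981.

[9] F. Godet, "Linear prediction of long-range dependent time series," arXiv:math/0702485.

[10] P. Chigansky and M. Kleptsyna, "Asymptotic analysis of the finite predictor for fractional Gaussian noise," arXiv:2504.01562.

[11] P. Deift, I. Krasovsky and J. Vasilevska, "Asymptotics for a determinant with a confluent hypergeometric kernel," *IMRN*, 2011.

[12] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities I," *J. Multivariate Anal.* 10, 467–498, 1980.

[13] L. D. Pitt, "Positively correlated normal variables are associated," *Ann. Probab.* 10, 496–499, 1982.

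[14] Y. Peres and P. Winkler, "Can extra updates delay mixing?" *Commun. Math. Phys.* 323, 2013.

[15] Y. Chen, "A finite-lag Markov chain model for coarse-graining linear SDEs," arXiv:2611.12022.

[16] B. Simon, "Correlation inequalities and the decay of correlations in ferromagnets," *Commun. Math. Phys.* 77, 111–126, 1980.

[17] M. S. Taqqu, "Weak convergence to fractional Brownian motion and to the Rosenblatt process," *Z. Wahrsch. Verw. Gebiete* 31, 287–302, 1975.

[18] *NIST Digital Library of Mathematical Functions*, Eq. 13.7.2.

[19] E. Lukacs, *Characteristic Functions*, 2nd ed., Griffin, 1970, Theorem 7.1.1.

[20] R. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed., De Gruyter, 2012, Theorem 7.3.

## Appendix A: Universal Mutual Information of Finite-Window Models

The proof has six steps:

1. Show that enlarging a window increases correlations.
2. Find a source-independent limit for finitely many large blocks.
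3. Compare sliding windows with these blocks.
4. Identify the limit from fractional noise.
5. Determine the decay rate as $\tau\to\infty$.
6. Convert covariances to mutual information.

### Problem Setup

Inner products and norms of random variables are taken in $L^2$ of the source. Constants $C$ may depend on the source but not on $n$ or $N$.

A *score* is a nondecreasing function $y_t$ of the symbol $x_t$, normalized by $\mathbb E y_t=0$ and $\mathbb E[y_tG_t]=1$. For the Gaussian source we use only $y_t=G_t$. The remainder $e_t=y_t-G_t$ contains only Hermite terms of degree at least two. Mehler's formula therefore gives, for any two scores $y,y'$,

$$
\langle y_0,y'_k\rangle=r(k)+O(r(k)^2),\qquad \langle e_0,e_k\rangle=O(r(k)^2). \tag{5}
$$

Let $R_n(\tau)$ be the covariance of $y_0$ and $y'_\tau$ under the perfectly trained model.

For finite $B\subset\mathbb Z$, let $\Pi_B$ and $\hat\Pi_B$ be the conditional expectations given $x_B$ and $G_B$, respectively. Put $W_j=\{j,\ldots,j+n-1\}$. The model is Markov and shares its $(n+1)$-block law with the source. Conditioning backwards one step at a time gives

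$$
R_n(\tau)=\langle y_0,\Pi_{W_0}\Pi_{W_1}\cdots\Pi_{W_k}\,y'_\tau\rangle,\qquad \max(0,\tau-n)\le k\le\tau. \tag{6}
$$

The freedom in $k$ arises because windows containing $\tau$ act trivially on $y'_\tau$.

### Deriving Correlation Inequalities

Call a random variable *increasing* if it is a coordinatewise nondecreasing function of finitely many $G_t$.

**Lemma 1.** *Let $E_1,\ldots,E_k$ be operators of the form $\Pi_B$ or $\hat\Pi_B$, and let $f,g\in L^2$ be increasing. Then each $E_j$ preserves increasing variables. Moreover, $\langle f,E_1\cdots E_kg\rangle$ does not decrease when one $E_j$ is replaced by another such operator with a larger σ-field.*

*Proof.* We use two results from Ref. [12]. If probability densities satisfy

$$
p_1(u)p_2(v)\le p_1(u\wedge v)p_2(u\vee v),
$$

then $p_2$ stochastically dominates $p_1$. If this inequality holds with $p_1=p_2$, then increasing functions have nonnegative covariance under $p_1$.

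By (H2), the inequality holds with $p_1=p_2$ equal to any finite-dimensional density of $G$. It therefore holds for the conditional densities given two ordered values of $G_B$, or of $x_B$, which restricts $G_B$ to a product of intervals. So each $E_j$ preserves increasing variables, and their conditional covariances are nonnegative.

If $E'$ has a larger σ-field than $E$, then

$$
\langle f,E'g\rangle-\langle f,Eg\rangle=\mathbb E\operatorname{Cov}_E(E'f,E'g)\ge0 .
$$

Apply this to the increasing variables $E_{j-1}\cdots E_1f$ and $E_{j+1}\cdots E_kg$. ∎

Applying Lemma 1 to Equation (6) gives

$$
0\le R_n(\tau)\le R_{n+1}(\tau)\le\langle y_0,y'_\tau\rangle,\qquad R_n(\tau)\le C\,r_n(\tau). \tag{7}
$$

For the first bound, take empty windows. For the last, replace every $\Pi$ by $\hat\Pi$ and use Mehler's formula in the Gaussian autoregression. Lemma 1 also shows that the coefficients in the regression of any $G_t$ on any $G_B$ are nonnegative.

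### Coarse-Graining

Let $N\to\infty$. For a compact interval $J\subset\mathbb R$ of positive length, write $\Pi_J$ for $\Pi_{NJ\cap\mathbb Z}$, and similarly $\hat\Pi_J$.

**Lemma 2.** *Suppose $\tau/N\to s$, $0\notin J_1$ and $s\notin J_k$. Then*

$$
\frac{\langle y_0,\Pi_{J_1}\cdots\Pi_{J_k}y'_\tau\rangle}{r(N)}
$$

*converges to a limit that depends only on $a$, $s$ and the intervals.*

*Proof.* Let $\mathcal H$ be the completion of the compactly supported step functions under

$$
(\varphi,\psi)=\iint|u-v|^{-a}\varphi(u)\psi(v)\,du\,dv .
$$

Let $P_J$ be the orthogonal projection onto the closed span of the step functions supported in $J$. Put

$$
G(\varphi)=\frac1{N\sqrt{r(N)}}\sum_t\varphi(t/N)\,G_t ,
$$

and define $y(\varphi)$ in the same way. By (H1), (5) and $\sum_{k\le N}r(k)^2=o(Nr(N))$,

$$
\langle G(\varphi),G(\psi)\rangle\to(\varphi,\psi),\qquad \|y(\varphi)-G(\varphi)\|\to0. \tag{8}
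$$

Say that $X_N$ *represents* $h\in\mathcal H$ if for every $\delta>0$ some step function $\varphi$ satisfies $\|h-\varphi\|<\delta$ and $\limsup\|X_N-G(\varphi)\|<\delta$. This relation is linear, and inner products of representing sequences converge to the inner products in $\mathcal H$.

*Projections.* We show that if $X_N$ represents $h$, then $\Pi_JX_N$ represents $P_Jh$. Projections are linear contractions, so it suffices to treat $X_N=G(\varphi)$ with $\varphi\ge0$. Write

$$
Y_N=\hat\Pi_JG(\varphi)=r(N)^{-1/2}\sum_{t\in NJ}\beta_tG_t,\qquad\beta_t\ge0 .
$$

The norms $\|Y_N\|$ are bounded, and $r(t-t')\ge r(N)/C$ on $NJ$. Hence the measures $\sum_t\beta_t\delta_{t/N}$ have bounded mass. Take a subsequence along which $\|Y_N\|^2$ tends to its upper limit $\ell$ and these measures converge weakly to a measure $\beta$ on $J$.

The potential $U(v)=\int|u-v|^{-a}\varphi(u)\,du$ is continuous, and its discrete versions converge to it uniformly on $J$. Thus

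$$
\ell=\lim\langle Y_N,G(\varphi)\rangle=\int U\,d\beta .
$$

Truncating the kernel $|u-v|^{-a}$ at a fixed height, and then letting the height grow, shows that the energy of $\beta$ satisfies $\iint|u-v|^{-a}\,d\beta\,d\beta\le\ell$.

Now shrink $\beta$ slightly towards the midpoint of $J$, convolve it with a narrow continuous probability density, and approximate the result uniformly by step functions. Shrinking multiplies the energy by a factor close to one, and convolution does not increase it. We obtain step functions $\psi$ supported in $J$ with $\psi\,du\to\beta$ weakly and $\limsup\|\psi\|^2\le\ell$. Since $\int U\psi=(P_J\varphi,\psi)$, it follows that $\ell\le\|P_J\varphi\|\sqrt\ell$. Therefore

$$
\limsup\|\Pi_JG(\varphi)\|\le\limsup\|Y_N\|\le\|P_J\varphi\| .
$$

For any step function $\psi$ supported in $J$, the variable $y(\psi)$ is fixed by $\Pi_J$. By (8), $\langle\Pi_JG(\varphi),y(\psi)\rangle\to(P_J\varphi,\psi)$. Expanding the square gives

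$$
\limsup\|\Pi_JG(\varphi)-y(\psi)\|\le\|P_J\varphi-\psi\| .
$$

The right side can be made arbitrarily small, so (8) proves the claim.

*Endpoints.* Let $s\notin J$. For $t/N$ near $s$, write $\hat\Pi_JG_t=\sum_i\beta^{(t)}_iG_i$. Taking the covariance with any one $G_j$, $j\in NJ$, shows that $\sum_i\beta_i^{(t)}\le C$. Hence

$$
\rho^2:=\|\hat\Pi_JG_\tau\|^2=\sum_i\beta_i^{(\tau)}r(\tau-i)\le Cr(N).
$$

Conditioning multiplies the norm of a Hermite term of degree $m$ by $\rho^m$. So $\|\hat\Pi_J(y'_\tau-G_\tau)\|=O(r(N))$. For small $\eta$ and $|t-\tau|\le2\eta N$, we also have

$$
\|\hat\Pi_J(G_t-G_\tau)\|^2=\sum_i\big(\beta_i^{(t)}-\beta_i^{(\tau)}\big)\big(r(t-i)-r(\tau-i)\big)\le C(\eta+o(1))\,r(N).
$$

Put $\varphi^s_\eta=\eta^{-1}\mathbf 1_{[s,s+\eta]}$. Averaging over $t$ and using $\Pi_J=\Pi_J\hat\Pi_J$ gives

$$
\limsup_N\big\|r(N)^{-1/2}\Pi_Jy'_\tau-\Pi_JG(\varphi_\eta^s)\big\|\le C\sqrt\eta ,
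$$

and the first term inside the norm is bounded. The same estimates apply to $y_0$ and $J_1$.

The sequence in the lemma is thus bounded, and all its limit points lie within $C\sqrt\eta$ of

$$
(\varphi^0_\eta,\,P_{J_1}\cdots P_{J_k}\varphi^s_\eta).
$$

This number does not depend on the source. Letting $\eta\to0$ completes the proof. ∎

### Comparing Window Lengths

Let $\overline\Phi(s)$ and $\underline\Phi(s)$ be the supremum and infimum of the limit points of $R_n(\tau)/r(\tau)$ as $n\to\infty$ and $\tau/n\to s$. Both are taken over all sources with exponent $\gamma$ and all pairs of scores. By (5) and (7), they lie in $[0,1]$. They equal $1$ for $s<1$. We claim that

$$
\overline\Phi(s)\le\underline\Phi(s')\qquad\text{whenever }s'<s. \tag{9}
$$

We may assume $s'\ge1$. Choose $\epsilon>0$ with $1+2\epsilon<s/s'$ and $(s-1)/\epsilon\notin\mathbb Z$. Put

$$
m=\lfloor(s-1)/\epsilon\rfloor\ge2,\qquad J_i=[\,i\epsilon,\;i\epsilon+1+\epsilon\,].
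$$

Then $0\in J_0\setminus J_1$, and $s$ is interior to $J_m$ but outside $J_{m-1}$. Let $\Lambda$ be the limit in Lemma 2 for $J_1,\ldots,J_{m-1}$.

First suppose $\tau/n\to s$. Take $N=n$, and $k=\tau-n$ in (6). Enlarge each $W_j$ to $NJ_i\cap\mathbb Z$ with $i=\lfloor j/(\epsilon N)\rfloor$. Repeated projections merge, leaving $\Pi_{J_0}\cdots\Pi_{J_m}$ for large $N$. The first and last of these act trivially on $y_0$ and $y'_\tau$. Lemmas 1 and 2 give $\overline\Phi(s)\le s^a\Lambda$.

Next suppose $\tau/n\to s'$. Take $N=\lfloor\tau/s\rfloor$, so that $n\ge(1+2\epsilon)N$ eventually. The value $k=\lfloor(m-1)\epsilon N\rfloor$ is allowed in (6) for large $N$, because $(m-1)\epsilon>s-1-2\epsilon$. Shrink each $W_j$ to $NJ_i\cap\mathbb Z$ with $i=\lceil j/(\epsilon N)\rceil$. This leaves $\Pi_{J_0}\cdots\Pi_{J_{m-1}}$, so $\underline\Phi(s')\ge s^a\Lambda$. This proves (9).

It follows that $\overline\Phi$ is nonincreasing and agrees with $\underline\Phi$ wherever it is continuous, hence almost everywhere.

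### Asymptotic Analysis

Put $\Psi(s)=|s|^{-a}\overline\Phi(|s|)$, and take the source to be fractional noise. Let $\psi$ be an even Schwartz function with compactly supported Fourier transform $\hat\psi$. For large $n$, Poisson summation gives

$$
\frac1n\sum_\tau\psi(\tau/n)\frac{r_n(\tau)}{r(n)}=\frac1{2\pi}\int\hat\psi(\omega)\frac{S_n(\omega/n)}{n\,r(n)}\,d\omega .
$$

The left side tends to $\int\psi\Psi$ by dominated convergence, since $0\le r_n\le r$. The right side converges by (2). Thus $\Psi$ has Fourier transform $\kappa|M(i\omega)|^{-2}$ as a tempered distribution. This transform is continuous at zero and $\Psi\ge0$, so testing against wide Gaussians shows that $\Psi$ is integrable. This proves (3) for $\overline\Phi$.

The expansion of Kummer's function [18] reads, as $\omega\to+\infty$,

$$
M(i\omega)=\frac{\Gamma(a)}{\Gamma(1-d)}\,\omega^de^{-i\pi d/2}\left[1+\frac{d^2-d\,e^{i(\omega+\pi d)}}{i\omega}+O(\omega^{-2})\right].
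$$

Consequently

$$
\frac{\kappa}{|M(i\omega)|^2}-c_d\,\omega^{-2d}=2d\,c_d\,\omega^{-1-2d}\sin(\omega+\pi d)+O(\omega^{-2-2d}). \tag{10}
$$

The left side is integrable on $(0,\infty)$, and $c_d|\omega|^{-2d}$ is the transform of $|s|^{-a}$. So $\Psi(s)-|s|^{-a}$ agrees almost everywhere with a continuous function. Being monotone, $\overline\Phi$ is then continuous on $(0,\infty)$, and the two envelopes coincide everywhere. Call their common value $\Phi$. For every source and pair of scores we have shown

$$
R_n(\tau)/r(\tau)\to\Phi(s)\qquad\text{when }\tau/n\to s. \tag{11}
$$

Since this holds along all such sequences, the convergence is uniform on compact subsets of $(0,\infty)$.

To obtain the cusp, invert (10) at $s=1+\epsilon$ and use

$$
2\sin(\omega+\pi d)\cos\omega s=\sin(\omega(1+s)+\pi d)+\sin(\pi d-\omega\epsilon).
$$

The frequencies $\omega\le1$, the remainder in (10) and the first sine all contribute Lipschitz functions of $s$ near $1$. Up to $O(\epsilon)$, the increment $\Psi(1+\epsilon)-\Psi(1)$ is therefore

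$$
\frac{d\,c_d}{\pi}\int_0^\infty\frac{\sin(\pi d-\omega\epsilon)-\sin\pi d}{\omega^{1+2d}}\,d\omega
=\frac{d\,c_d}{\pi}\,\Gamma(-2d)\sin(2\pi d)\,\epsilon^{2d}=-\cos(\pi d)\,\epsilon^{2d}.
$$

This is (4).

Finally, we find the tail of $\Psi$. Suppose the Fourier transform of a finite positive measure is analytic near zero. Then the measure has exponential moments up to the first singularity on the imaginary axis, and not beyond [19]. The function $\kappa/(M(p)M(-p))$ is analytic for $|\operatorname{Re}p|<p_*$ and has a pole at $p_*$. So $\int_0^\infty e^{ps}\Psi(s)\,ds$ is finite for $p<p_*$ and infinite for $p>p_*$. Since $\Psi$ is nonincreasing on $(0,\infty)$,

$$
\limsup_{s\to\infty}s^{-1}\ln\Psi(s)=-p_* . \tag{12}
$$

In particular $\Phi>0$, and (ii) is proved.

### Correlation Length

For a pair of scores, put $\lambda_n=\limsup_\tau\tau^{-1}\ln R_n(\tau)$. Throughout this step, $L=\lfloor sn\rfloor$ with $s>2$ fixed.

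*Upper bound.* In the Gaussian autoregression, the conditional mean of $G_L$ given the past up to time $n-1$ is $\sum_{j\in W_0}\beta_jG_j$ with $\beta_j\ge0$. Taking the covariance with $G_0$ gives $r_n(L)\ge r(n)\sum_j\beta_j$. Taking it with $G_{-t}$, for $t\ge0$, gives

$$
r_n(L+t)=\sum_j\beta_j\,r_n(j+t)\le\frac{r_n(L)}{r(n)}\,\sup_{t'\ge t}r_n(t').
$$

Iterating and using (7), we get $\lambda_n\le L^{-1}\ln\big(r_n(L)/r(n)\big)$. By (11), $\limsup n\lambda_n\le s^{-1}\ln\Psi(s)$. By (12),

$$
\limsup_n n\lambda_n\le-p_* . \tag{13}
$$

*Lower bound.* Take $y'=y$. Let $\Sigma$ be the covariance matrix of $G_{W_0}$, and put $\sigma^2=r(n)$. By (H1), the sequence $(r(k)-r(n))_+$ is a nonnegative combination of the positive definite kernels $(m-|k|)_+$. We can therefore write

$$
G_j=Y_j+\sigma Z,\qquad j\in W_0,
$$

where $Z$ is standard normal and independent of $Y$, and $Y$ is Gaussian with nonnegative covariances. Put $\zeta=\operatorname{sgn}Z$ and $z=\mathbb E[\zeta\mid x_{W_0}]$.

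The variable $z$ is increasing. Indeed, $\mathbb E[\zeta\mid G_{W_0}]$ is a nondecreasing function of $\mathbf 1^\top\Sigma^{-1}G_{W_0}$. The vector $\Sigma^{-1}\mathbf 1$ is nonnegative, because it is the limit as $t\to\infty$ of the regression coefficients of $G_t/r(t)$ on $G_{W_0}$. Now apply Lemma 1.

Let $\mathcal C$ be the cone of centered increasing $L^2$ functions of $x_{W_0}$. Pitt's theorem [13] states that increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Apply it conditionally on $Z$, and then apply Chebyshev's association inequality on each half-line of $Z$. This gives

$$
\langle f,g\rangle\ge\langle f,z\rangle\langle g,z\rangle\ge0,\qquad f,g\in\mathcal C. \tag{14}
$$

Let $K$ be the transition operator of the model's window. Both $K$ and $K^*$ are contractions, and both preserve $\mathcal C$ by Lemma 1. Put $D(t)=\langle z,K^tz\rangle$. Then (14) implies

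$$
D(t+t')\ge D(t)D(t'),\qquad R_n(t)=\langle y_0,K^ty_0\rangle\ge\langle y_0,z\rangle^2D(t).
$$

Since $\langle y_0,z\rangle=\mathbb E[y_0\zeta]>0$, we conclude that

$$
\lambda_n\ge L^{-1}\ln D(L). \tag{15}
$$

It remains to bound $D(L)$ from below. Put $\bar y=(n\sigma)^{-1}\sum_{j\in W_0}y_j$, and define $\bar G$ in the same way. By (8), $\|\bar y\|\le C$ and $\|\bar y-\bar G\|\to0$.

For $f\in\mathcal C$, let $w=\Sigma^{-1}\mathbb E[fG_{W_0}]$. The variable $(\Sigma^{-1}G_{W_0})_j$ is a positive multiple of the residual of $G_j$ given the other coordinates, so $w_j\ge0$. The row sums of $\Sigma$ are at most $Cn\sigma^2$. Hence

$$
\langle f,\bar G\rangle=\frac{\mathbf 1^\top\Sigma w}{n\sigma}\le C\sigma\sum_jw_j=C\langle f,Z\rangle .
$$

Let $Z_s$ be $Z$ clipped to $[-s,s]$, so that $\|Z-Z_s\|\le e^{-s^2/4}$. The function $\mathbb E[f\mid Z]$ is increasing in $Z$, while $s\zeta-Z_s$ is centered and has the sign of $Z$ wherever it is nonzero. So $\langle f,Z_s\rangle\le s\langle f,z\rangle$. Altogether,

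$$
\langle f,\bar y\rangle\le Cs\,\langle f,z\rangle+\big(Ce^{-s^2/4}+o(1)\big)\|f\|,\qquad f\in\mathcal C,
$$

where $C$ does not depend on $s$, and $o(1)$ is uniform in $f$. Use this first with $f=K^L\bar y$ and then with $f=K^{*L}z$. We obtain

$$
\langle\bar y,K^L\bar y\rangle\le Cs^2D(L)+Cs\,e^{-s^2/4}+o(1).
$$

The left side is the average of $R_n(L+j-i)/r(n)$ over $i,j\in W_0$. By (11), its lower limit is at least $\Psi(s+1)$. Thus

$$
\liminf_nD(L)\ge\frac{\Psi(s+1)-Cs\,e^{-s^2/4}}{Cs^2}.
$$

Insert this in (15), and let $s\to\infty$ along a sequence for which $s+1$ attains the upper limit in (12). The Gaussian error term is negligible, so

$$
\liminf_n n\lambda_n\ge-p_* . \tag{16}
$$

### Mutual Information Computation

For a finite alphabet, put $\pi_i=\mathbb P(x_0=i)$ and $\mu_i=\mathbb E[G_0\mathbf 1\{x_0=i\}]$. Each nonconstant threshold indicator, once centered, is a positive multiple of a score. These finitely many scores span all centered functions of a symbol. By (11), the model's two-point law satisfies

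$$
\mathbb P_n(x_0=i,\,x_\tau=j)-\pi_i\pi_j=\big(\mu_i\mu_j\Phi(s)+o(1)\big)\,r(\tau).
$$

Expanding the relative entropy to second order gives

$$
I_n(\tau)=\frac12\Big(\sum_i\frac{\mu_i^2}{\pi_i}\Big)^2r(\tau)^2\,\big(\Phi(s)^2+o(1)\big).
$$

By (5), the source obeys the same formula with $\Phi$ replaced by $1$. This proves (i).

Pinsker's inequality and the $\chi^2$ bound show that $I_n(\tau)$ lies within constant factors of the largest $R_n(\tau)^2$ over pairs of threshold scores. Equations (13) and (16) then give $n/\xi_n\to2p_*$, which is (iii). For the Gaussian source, (i) and (iii) follow in the same way from $I_n=-\frac12\ln(1-r_n^2)$.

For two binary variables with fixed marginals, mutual information is a convex function of the covariance with its minimum at zero. So (iv) follows from (7). ∎

## Appendix B: Ferromagnetic Gaussian Processes with Power-Law Covariance

We show that (H1) and (H2) hold whenever $r(k)\sim c_0k^{-a}$ and

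$$
r(k)=\int_{[0,1)}u^{|k|}\,\mu(du)
$$

for a probability measure $\mu$. Fractional noise corresponds to $\mu=\mathrm{Beta}(d,a)$. The covariance $(1+|k|/k_0)^{-a}$ corresponds to $u=e^{-T}$, where $T$ is gamma distributed with shape $a$ and rate $k_0$.

Condition (H1) is immediate. With $\lambda=2-2\cos\theta$, the spectral density is

$$
S=\int\frac{1-u^2}{(1-u)^2+u\lambda}\,\mu(du)>0,
$$

so all finite covariance matrices are invertible. As a function of $\lambda$, $S$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [20], which means that

$$
\frac1S=\alpha+\beta\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,\nu(dt),\qquad\alpha,\beta\ge0,\quad\nu\ge0 .
$$

Each $t/(\lambda+t)$ is a positive multiple of a Poisson kernel in $\theta$. Hence all Fourier coefficients of $1/S$ at nonzero lags are nonpositive.

For $\epsilon>0$, the finite Toeplitz matrices of $1/S+\epsilon$ are therefore positive definite with nonpositive off-diagonal entries. Their inverses are covariance matrices with the property in (H2). This property passes to principal submatrices, by Schur complementation, and to invertible limits. As the matrices grow in both directions, their inverses converge entrywise to the covariance with spectral density $1/(1/S+\epsilon)$. As $\epsilon\to0$, that covariance converges to $r$. This proves (H2).
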